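# Private Learning through Colluding Edge Servers: Equivalence to Statistical Queries and System Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients who do not trust a single server can split their data among several. If most servers are honest, they can run any centrally private learner. If half may collude, non-interactive protocols are known to need exponentially many samples for some tasks, and it has been open whether interaction alone removes this limitation. We show that it does not, and we characterize what such systems can learn. Suppose that each client requires information-theoretic differential privacy against half of its own servers together with all other parties. For any association of clients to servers, and any number of rounds, the tasks solvable with polynomially many clients are exactly those solvable with polynomially many statistical queries. Over a finite family of distributions, the saving relative to local privacy is at most quadratic, up to a logarithmic factor, and this exponent is tight. The proof bounds the drift between two executions by a sum that is linear in the number of clients. For networks without servers and with a dishonest majority, we show that agnostic learning still reduces to statistical queries, whereas realizable learning does not.

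## I. Introduction

What can be learned under differential privacy depends on who is trusted. A trusted curator can learn any finite concept class from a number of samples logarithmic in its size. If clients trust nobody, the tasks learnable from polynomially many samples are those of the statistical query (SQ) model [1], [2]. This excludes parities, decision trees and DNF formulas.

A client-edge-cloud network offers an intermediate option. Each client connects to several edge servers and assumes only that some of them are honest. This multi-server model [3] computes sums about as accurately as a curator. For harder tasks, Cheu and Yan [4] proved exponential lower bounds against non-interactive protocols. They concluded that sample efficiency requires interaction, computational assumptions, or both. This leaves open whether interaction suffices and, more generally, which tasks the model can solve.

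Our client-edge-cloud setting and the question of association come from the analysis of quantized hierarchical learning by Liu, Zhang, Song and Letaief [5], which does not consider privacy. There, different nodes inject unbiased, conditionally independent errors. The cross terms vanish, so the errors accumulate linearly, and the resulting bound does not depend on the edge-client association. A similar cancellation holds for likelihood ratios. Changing the data on one side of a network cut multiplies the probability of each transcript by a factor of mean one. The cross term between the two sides vanishes, and we again obtain a linear bound that is independent of the association.

### A. Related Works

Kasiviswanathan et al. [2] proved that local privacy and SQ learning are equivalent. Beimel, Nissim and Omri [6] studied distributed privacy against coalitions, and McGregor et al. [7] studied the two-party case. Ghazi et al. [8] introduced robust trust graphs, which include the multi-server model. They observed that their summation protocols implement SQ algorithms. We prove a converse for multi-server systems.

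The closest lower bounds are those of Cheu and Ullman [9] for pan-private and robust shuffle protocols, and their extension in [4]. They replace the clients' distributions one at a time and use a one-pass flow of information. We use the same hybrids but allow arbitrary interaction.

Our cut inequality is a relative of the corners lemma of Chor and Kushilevitz [10] and the cut-and-paste lemma of [11]. Comparing a product distribution with its single-sample perturbations also appears in [12]. The multiplicative-weights simulation follows Feldman [13], and the local simulation uses the Bayesian mixture bound of [14].

### B. Contributions

- We identify a condition, *two-sided privacy*, that holds whenever every client tolerates the corruption of half of its servers. Under it, we prove a drift bound independent of rounds, message lengths and the number of servers.
- We simulate every such protocol with $n$ clients by statistical queries of tolerance $\Theta(1/(\varepsilon n))$. Over a family $\mathcal P$ of distributions, we also simulate it with $O(n^2\log|\mathcal P|)$ locally private clients who send one bit each.
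- We obtain a dichotomy for every server collusion structure shared by all clients: the system has either the power of a curator or that of statistical queries.
- Without servers, we extend the simulation to agnostic learning and prove that it fails for realizable learning.

Section II describes the system. Section III gives the drift analysis and the main results. Section IV constructs the simulations, and Section V treats networks without servers.

## II. System Description

### A. Learning Problem

There are $n$ clients, each holding one sample from an unknown distribution $P$ on a finite set $\mathcal X$. The samples are independent. A *task* specifies, for each admissible $P$, a set of acceptable outputs. This covers PAC learning, agnostic learning, estimation and testing.

Write $P\phi=\mathbb E_{x\sim P}\phi(x)$. A statistical query of tolerance $\tau$ submits $\phi:\mathcal X\to[-1,1]$ and receives any number within $\tau$ of $P\phi$.

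### B. Protocols and Privacy

The parties are the clients, any number of servers without data, and a cloud that computes the output. They have independent private coins and pairwise private channels. They exchange finite messages for finitely many rounds, and computation is unrestricted. We write $\mathrm{Out}(P)$ for the law of the output.

Two laws are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability that the other gives it, plus $\delta$. The view $W_C$ of a coalition $C$ consists of all messages sent or received by its members.

Client $i\notin C$ is *private against $C$* if the laws of $W_C$ are $(\varepsilon,\delta)$-close for any two inputs that differ only at $i$. All parties follow the protocol. Adding the coalition's coins to its view, or allowing it to deviate, only strengthens the requirement, so our simulations cover those variants too.

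## III. Drift Analysis

The analysis uses one assumption.

**Assumption 1 (Two-sided privacy).** The parties can be numbered $1,\dots,N$, with the cloud last, so that every client $i$ is private against $\{1,\dots,i-1\}$ and is also private against $\{i+1,\dots,N\}$.

The numbering does not restrict communication, and privacy against the union of the two coalitions is not required.

**Example 1 (Two servers).** Each client is private against either server colluding with the cloud and the other clients. Place the clients between the two servers.

**Example 2 (Arbitrary association).** Client $i$ selects a nonempty set $E_i$ of servers. It is private against the cloud, the other clients, the servers outside $E_i$, and any $\lceil |E_i|/2\rceil$ servers in $E_i$, all acting together. Order the servers arbitrarily. Insert client $i$ after the $\lceil |E_i|/2\rceil$-th member of $E_i$ and before the next server. Neither side then contains more than $\lceil |E_i|/2\rceil$ members of $E_i$.

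**Example 3 (Pan-privacy).** The clients pass a differentially private state along a line, as in [9]. Earlier clients see nothing that depends on $x_i$. Later parties see a post-processing of the state sent by client $i$.

### A. Drift Analysis Challenges

1. *No common private transcript.* The simulation in [2] uses the privacy of each client's messages. Here the messages of one client may jointly determine its input.
2. *Feedback.* A client's behavior can depend on everyone's data. A direct hybrid argument multiplies the accumulated error by $1+O(\varepsilon)$ at each client, which gives an exponential bound.
3. *No fixed reference.* A general task has no natural null distribution, so the simulator must find one.

### B. Main Result and Discussions

Let $\Lambda=n(e^\varepsilon-1)$, and let $\mathrm{TV}$ denote total variation distance.

**Theorem 1 (Linear drift).** Fix a protocol satisfying Assumption 1. For every distribution $Q$ there is a distribution $\nu_Q$ over queries, determined by the protocol and $Q$, such that for every $P$,
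$$
\mathrm{TV}\big(\mathrm{Out}(P),\mathrm{Out}(Q)\big)\le \Lambda\,\mathbb E_{\phi\sim\nu_Q}|P\phi-Q\phi|+4n\delta. \tag{1}
$$

**Theorem 2 (Simulation).** Under Assumption 1, for every $\beta\in(0,1)$, each of the following can produce an output whose law is within total variation $\beta+4n\delta$ of $\mathrm{Out}(P)$.

(a) For arbitrary $P$, an SQ algorithm making $\lceil18\Lambda^2\ln|\mathcal X|/\beta^2\rceil$ queries of tolerance $\beta/(3\Lambda)$.

(b) For $P$ in a known finite family $\mathcal P$, a sequential $\varepsilon$-locally private protocol with $\lceil2(e^\varepsilon+1)^2n^2\ln|\mathcal P|/\beta^2\rceil$ clients, each sending one bit.

**Corollary 1 (Equivalence).** Fix $\varepsilon>0$ and a sequence of tasks indexed by $d$, with $\ln|\mathcal X|=\mathrm{poly}(d)$. For success probability $1-o(1)$, the following are equivalent:

1. The tasks are solvable under Assumption 1 with $n=\mathrm{poly}(d)$ and $\delta=o(1/n)$.
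2. They are solvable with $\mathrm{poly}(d)$ statistical queries of tolerance $1/\mathrm{poly}(d)$.
3. They are solvable with $\mathrm{poly}(d)$ clients under $\varepsilon$-local privacy.

*Proof.* Theorem 2(a), with $\beta=1/d$, shows that 1 implies 2. Answering each query with a fresh group of locally private clients shows that 2 implies 3 [2]. A locally private client is private against every coalition, so 3 implies 1. ∎

**Corollary 2.** Suppose a class contains $k\ge4$ concepts with values in $\{\pm1\}$ that are pairwise uncorrelated under the feature distribution. Let $\varepsilon\le1$ and $n\delta\le1/40$. Under Assumption 1, achieving error below $1/4$ with probability $2/3$ requires $n\ge\sqrt k/(6\varepsilon)$.

*Proof.* Let $Q$ have uniformly random labels, and let $P_c$ be labeled by $c$. The functions $\chi_c(z,y)=yc(z)$ are orthonormal under $Q$, and $P_c\phi-Q\phi=Q(\chi_c\phi)$. By Bessel's inequality, the average of $|P_c\phi-Q\phi|$ over $c$ is at most $k^{-1/2}$.

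A hypothesis has error below $1/4$ for at most one of these concepts. Averaging (1) therefore gives $2/3\le1/k+\Lambda/\sqrt k+1/10$. Finally, $e^\varepsilon-1\le1.72\varepsilon$. ∎

Thus parities on $d$ bits need $\Omega(2^{d/2}/\varepsilon)$ clients, however much the parties interact.

The next remarks show that the simulations are close to optimal. They use standard two-server summation: each client splits an integer vector into additive shares modulo a large number, and each server adds its own noise to its total. We take $\varepsilon\le1$.

**Remark 1 (The exponent two is tight).** For parity, let a client with example $(z,y)$ contribute $y$ times the indicator vector of $z$. Use discrete Laplace noise of scale $2/\varepsilon$, and output the parity most correlated with the noisy sum.

The target has signal $n$. By Bernstein's inequality, all $2^d$ correlations have error $O(\sqrt{nd}+\sqrt{d2^d}/\varepsilon)$ with high probability. Hence $O(\sqrt{d2^d}/\varepsilon)$ clients suffice. Sequential local protocols need $\Omega(2^d/\varepsilon^2)$ clients by the method of [15], as recalled in the appendix.

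**Remark 2 (The tolerance is tight).** Two-server summation distinguishes an event of probability $C/(\varepsilon n)$ from one of probability zero, for a constant $C$. Queries of tolerance $2C/(\varepsilon n)$ cannot do so on a two-point domain.

**Remark 3 (The domain size must appear).** With truncated Laplace noise, two servers can release a histogram with error $O(\log(1/\delta)/\varepsilon)$ in every cell. They can therefore identify a point mass with a number of clients independent of $|\mathcal X|$. Since query answers can be rounded to $O(1/\tau)$ values, this task needs $\Omega(\log|\mathcal X|/\log(2/\tau))$ queries.

### C. Examples of System Design Guidelines

*1) A shared collusion structure has only two possible levels of power.* Let $\mathcal A$ be a nonempty family of sets of servers, closed under subsets. Require each client to be private against any $A\in\mathcal A$ together with the cloud and all other clients.

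Suppose two members $A,A'$ cover the servers. List $A$, then the clients, then the remaining servers, then the cloud. Assumption 1 holds, so the system has exactly SQ power.

If no two members cover the servers, they can compute any finite randomized function of secret-shared inputs with perfect security against passive coalitions in $\mathcal A$ [16]. They can then run the centrally private learner of [2] for any finite class.

*2) Association does not affect which tasks are learnable.* By Example 2, if each client tolerates the corruption of half of its servers, no choice of the sets $E_i$ goes beyond statistical queries. The fraction one half is sharp, because clients sharing servers with an honest majority fall under the second case above.

### D. Proof Outline

We compare real executions with a reference execution $H_0$, in which all clients draw from $Q$. In $H_i$, clients numbered at most $i$ draw from $P$ and the others from $Q$. In $J_i$, only client $i$ draws from $P$. Define
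$$
\begin{aligned}
D_i&=\mathrm{TV}\big(W_{>i}(H_i),W_{>i}(H_0)\big),\\
a_i&=\mathrm{TV}\big(W_{>i}(J_i),W_{>i}(H_0)\big),\\
b_i&=\mathrm{TV}\big(W_{<i}(J_i),W_{<i}(H_0)\big).
\end{aligned}
$$
The following lemmas are proved in the appendix.

**Lemma 1 (One cut).** Divide the parties into a left and a right side, and give each side two possible product input distributions, indexed by $0$ and $1$. Let $p_{ab}$ be the law of the messages crossing the cut when the sides independently use distributions $a$ and $b$. Then
$$
\mathrm{TV}(p_{11},p_{01})\le\mathrm{TV}(p_{10},p_{00})+\mathrm{TV}(p_{01},p_{00}).
$$
Moreover, given those messages, the law of the right side's view does not depend on $a$.

**Lemma 2 (One client).** If $i$ is a client, then $D_i\le D_{i-1}+a_i+b_i$. If $i$ is a server, then $D_i\le D_{i-1}$.

**Lemma 3 (One query distribution).** For each client $i$ and each $u\in\{a_i,b_i\}$, there is a query distribution $\nu$, independent of $P$, such that
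$$
u\le\frac{e^\varepsilon-1}{2}\,\mathbb E_{\phi\sim\nu}|P\phi-Q\phi|+2\delta.
$$

In Lemma 2 the coefficient of $D_{i-1}$ is exactly one, and both added terms are measured at the reference execution. This removes the feedback problem.

*Proof of Theorem 1.* The output is a randomized function of the cloud's view, and $D_0=0$. Lemma 2 gives
$$
\mathrm{TV}\big(\mathrm{Out}(P),\mathrm{Out}(Q)\big)\le D_{N-1}\le\sum_{\text{clients }i}(a_i+b_i).
$$
Apply Lemma 3, and let $\nu_Q$ be the uniform mixture of its $2n$ query distributions. ∎

## IV. Adaptive Control of the Reference Distribution

We now prove Theorem 2. Both simulations have the following form.

**Algorithm 1.**

1. For $t=1,\dots,K$, draw $\phi_t\sim\nu_{Q_t}$, obtain an estimate $y_t$ of $P\phi_t$, and update $Q_t$ to $Q_{t+1}$.
2. Choose $t$ uniformly from $\{1,\dots,K\}$. Run the given protocol internally on synthetic samples from $Q_t$, and return its output.

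Put $\Delta_t=P\phi_t-Q_t\phi_t$. By (1) and convexity, the output law is within
$$
\frac{\Lambda}{K}\sum_{t=1}^K\mathbb E|\Delta_t|+4n\delta \tag{2}
$$
of $\mathrm{Out}(P)$. It remains to make the first term at most $\beta$.

*Proof of Theorem 2(a).* Let $Q_1$ be uniform and $\tau=\beta/(3\Lambda)$. Let $y_t$ be the oracle's answer, and let $\sigma_t\in\{\pm1\}$ be the sign of $y_t-Q_t\phi_t$. Set
$$
Q_{t+1}(x)\propto Q_t(x)e^{\tau\sigma_t\phi_t(x)}.
$$
Since $|y_t-P\phi_t|\le\tau$, we have $\sigma_t\Delta_t\ge|\Delta_t|-2\tau$. Hoeffding's lemma gives
$$
\mathrm{KL}(P\|Q_{t+1})-\mathrm{KL}(P\|Q_t)\le-\tau\sigma_t\Delta_t+\frac{\tau^2}{2}\le-\tau|\Delta_t|+\frac{5\tau^2}{2}.
$$
The initial divergence is at most $\ln|\mathcal X|$. Summing, and using $K\ge2\ln|\mathcal X|/\tau^2$, we obtain
$$
\frac1K\sum_t|\Delta_t|\le\frac{5\tau}{2}+\frac{\ln|\mathcal X|}{K\tau}\le3\tau.
$$
Substitute this into (2). ∎

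*Proof of Theorem 2(b).* Let $B=(e^\varepsilon+1)/(e^\varepsilon-1)$. A fresh client with sample $x$ reports $y_t=\pm B$ with probabilities $(1\pm\phi_t(x)/B)/2$. This unbiased one-bit quantizer is $\varepsilon$-private, because $(B+1)/(B-1)=e^\varepsilon$.

Under a distribution $R$, the report has likelihood
$$
\ell_t(R)=\tfrac12\big(1+y_tR\phi_t/B^2\big).
$$
Let $Q_t$ be the posterior mean of $R$ given the earlier reports, starting from the uniform prior on $\mathcal P$. Since $\ell_t$ is affine in $R$,
$$
\prod_t\ell_t(Q_t)=\frac1{|\mathcal P|}\sum_{R\in\mathcal P}\prod_t\ell_t(R)\ge\frac1{|\mathcal P|}\prod_t\ell_t(P).
$$
Take logarithms and expectations. The divergences between the true and predicted laws of the reports sum to at most $\ln|\mathcal P|$ in expectation. At step $t$ these laws are at total variation distance $|\Delta_t|/(2B)$. Pinsker's inequality therefore gives
$$
\sum_t\mathbb E\Delta_t^2\le2B^2\ln|\mathcal P|.
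$$
By Cauchy–Schwarz, the first term of (2) is at most $n(e^\varepsilon+1)\sqrt{2\ln|\mathcal P|/K}\le\beta$. ∎

## V. Networks without Servers

Suppose that only the clients and the cloud are present. Call a protocol *$h$-private* if each client is private against every coalition that omits it and at least $h-1$ other clients. For $h>n/2$, secure computation gives the power of a curator [16]. Below this threshold, label noise matters.

**Theorem 3.** Fix $\gamma\in(0,1/2)$ and $\varepsilon\in(0,1]$.

(a) Let $h\le(1/2-\gamma)n$. An $h$-private agnostic binary classification learner with excess error $\alpha$ yields an SQ learner with excess error $\alpha/\gamma$ and the resources of Theorem 2(a). Its failure probability increases by at most $\beta+4n\delta+e^{-\gamma n/3}$.

(b) For all large $d$, there is a class of $2^d$ concepts on $\{0,1\}^d$ with the following properties under uniform features. SQ learning requires $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$. Nevertheless, a $\lceil\gamma n\rceil$-private protocol with $n=d^6$ and $\delta=2^{-d}$ identifies the target from noiseless labels with probability $0.9-o(1)$.

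*Proof of (a).* Fix a distribution $R$ whose labels are uniform and independent of the features, and put $P'=\gamma P+(1-\gamma)R$. Every hypothesis satisfies
$$
\mathrm{err}_{P'}=\gamma\,\mathrm{err}_P+(1-\gamma)/2.
$$
It therefore suffices to simulate the learner on $P'$.

Declare each client active independently with probability $\gamma$. Active clients draw from $P$. Inactive clients generate their own samples from $R$, so they act as servers without data.

Except with probability $e^{-\gamma n/3}$, at least $(1-2\gamma)n\ge2h$ clients are inactive. Place at least $h$ of them on each side of the active clients. Assumption 1 then holds. The SQ learner draws the active set and applies Theorem 2(a). ∎

Part (b) uses the usual list-decoding property of random codes.

**Lemma 4.** For large $d$, there are $2^d$ functions $\{0,1\}^d\to\{\pm1\}$ with pairwise correlations at most $2^{-d/3}$ in absolute value and the following property. For any $d^4$ distinct points with arbitrary labels, fewer than $16d$ of the functions make at most $d^4/4$ mistakes.

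*Proof of (b).* Use the class in Lemma 4. Its SQ dimension is at least $\lfloor2^{d/3}\rfloor$. SQ dimension $k$ forces $k^{\Omega(1)}$ queries or tolerance $k^{-\Omega(1)}$ [17], which proves the first claim.

The protocol uses secure summation modulo $4^d$. Each client distributes additive shares of its vector among all clients, who send their totals to the cloud. A coalition's view can be simulated from its own contributions and the sum of the remaining contributions. There are two stages.

1. For every feature value $z$, client $i$ contributes $\mathbf 1\{z_i=z\}$ plus an independent Bernoulli variable of mean $Cd/n$. Here $C=C(\varepsilon,\gamma)\ge1$ is a large constant. The cloud aborts if any total exceeds $7Cd$.
2. Put $\eta=1/(10n)$ and $\lambda=d^{-2}$. Independently for each concept, a client *vetoes* it with probability $\eta$ if it fits the client's example, and with probability $1-(1-\eta)(1-\lambda)$ otherwise. As in standard anonymous veto protocols, a veto contributes a uniform residue and a non-veto contributes zero. The cloud outputs a concept whose total is zero.

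*Accuracy.* With probability $1-o(1)$, all features are distinct and, by a Chernoff bound, all noise totals are at most $6Cd$. Stage 1 then passes.

The target escapes veto with probability at least $0.9$. Any other concept errs with probability at least $1/4$, so its total is zero with probability at most $(1-\lambda/4)^n+4^{-d}$. A union bound proves the accuracy claim.

*Privacy.* Fix a client $i$, two inputs differing at $i$, and an honest set $S\ni i$ with $|S|\ge\gamma n$.

In stage 1, at most two coordinates of the honest sum shift, each by one. Each carries binomial noise with mean $\mu\ge\gamma Cd$. Within distance $c\varepsilon\mu$ of the mean, for a small absolute constant $c$, consecutive binomial probabilities have ratio in $[e^{-\varepsilon/4},e^{\varepsilon/4}]$. The remaining mass is $e^{-\Omega(\varepsilon^2\mu)}$. For large $C$, the two laws of the honest sum are therefore $(\varepsilon/2,2^{-d-1})$-close.

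If some feature occurs more than $7Cd$ times in $S\setminus\{i\}$, stage 2 runs under neither input. Otherwise, these clients hold at least $(\gamma n-1)/(7Cd)\ge d^4$ distinct features. Fix $d^4$ of their examples with distinct features. Call a concept *listed* if it errs on at most a quarter of them. There are fewer than $16d$ listed concepts.

The honest sum in stage 2 is a post-processing of the independent bits
$$
Z_c=\mathbf 1\{\text{no client in }S\text{ vetoes }c\}.
$$
Under the two inputs, $\Pr(Z_c=1)$ is either unchanged or takes values $\pi$ and $\pi(1-\lambda)$, where $\pi\le(1-\eta)^{\gamma n}\le1-\gamma/20$. Each bit thus has absolute log-likelihood ratio at most $20\lambda/\gamma$. The listed concepts contribute at most $320/(\gamma d)\le\varepsilon/2$ in total.

Under either input, all unlisted bits are zero except with probability
$$
2^d(1-\lambda)^{d^4/4}\le2^{-d-1}.
$$
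Hence the two laws of the stage 2 sum are also $(\varepsilon/2,2^{-d-1})$-close. Composition completes the proof. ∎

## VI. Conclusions

When each client must withstand half of its servers and all other parties, information-theoretic private learning is polynomially equivalent to SQ learning. Interaction, additional servers and the choice of association do not change this. Without servers, agnostic learning obeys the same limit once the corrupted fraction exceeds one half by a constant, while realizable learning can escape it.

The simulations control queries and samples, not running time. It also remains open to characterize realizable learning without servers, and learning under client-specific collusion structures that violate Assumption 1.

## Appendix: Proofs of Key Lemmas

**Lemma 1.** A given full transcript occurs exactly when every party, on receiving its prescribed messages, sends its prescribed messages. These events concern different parties' inputs and coins, so their probabilities multiply.

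Let $t$ denote the crossing messages, and let $l,r$ denote the messages internal to the two sides. Their joint probability has the form $F_a(t,l)G_b(t,r)$. The conditional law of $r$ given $t$ is therefore independent of $a$, which is the second claim.

Summing over $l$ and $r$ gives $p_{ab}(t)=f_a(t)g_b(t)$ with nonnegative factors. All four laws have total mass one, so the cross term vanishes:
$$
\sum_t(f_0-f_1)(g_1-g_0)=0.
$$
Equivalently, the perturbation $f_0-f_1$ has mean zero against $g_1$ as well as against $g_0$. Its positive part therefore determines the total variation distance in both cases:
$$
\begin{aligned}
\mathrm{TV}(p_{11},p_{01})&=\sum_t(f_0-f_1)_+\,g_1\\
&\le\sum_t(f_0-f_1)_+\,g_0+\sum_t(f_0-f_1)_+(g_1-g_0)_+\\
&\le\sum_t(f_0-f_1)_+\,g_0+\sum_tf_0\,(g_1-g_0)_+\\
&=\mathrm{TV}(p_{10},p_{00})+\mathrm{TV}(p_{01},p_{00}).\qquad∎
\end{aligned}
$$

**Lemma 2.** For a server, $H_i=H_{i-1}$ and $W_{>i}$ is a function of $W_{\ge i}$, so $D_i\le D_{i-1}$.

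For a client, cut between $i-1$ and $i$. Apply Lemma 1 with executions $00,10,01,11$ equal to $H_0,H_{i-1},J_i,H_i$, respectively. The crossing messages are part of both $W_{\ge i}$ and $W_{<i}$. Consequently,
$$
\mathrm{TV}(p_{10},p_{00})\le D_{i-1},\qquad \mathrm{TV}(p_{01},p_{00})\le b_i.
$$
The right side has the same input distribution in $H_i$ and $J_i$. Both claims of Lemma 1 now give
$$
\mathrm{TV}\big(W_{>i}(H_i),W_{>i}(J_i)\big)\le\mathrm{TV}(p_{11},p_{01})\le D_{i-1}+b_i.
$$
Adding $a_i$ by the triangle inequality proves the claim. ∎

**Lemma 3.** Let $M(w|x)$ be the law of the relevant view when $x_i=x$ and all other clients draw from $Q$. Put $q(w)=\sum_xQ(x)M(w|x)$. By Assumption 1 and averaging, $M(\cdot|x)$ and $q$ are $(\varepsilon,\delta)$-close for every $x$.

Let $\bar M(w|x)$ be $M(w|x)$ clipped to $[e^{-\varepsilon}q(w),e^\varepsilon q(w)]$. Closeness bounds the mass changed at each end by $\delta$, so
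$$
\sum_w|M(w|x)-\bar M(w|x)|\le2\delta.
$$
For $q(w)>0$, define
$$
\phi_w(x)=\frac{\bar M(w|x)/q(w)-1}{e^\varepsilon-1}\in[-1,1].
$$
Since $P-Q$ has total mass zero and $\ell_1$ norm at most two,
$$
u=\frac12\sum_w\Big|\sum_x(P-Q)(x)M(w|x)\Big|
\le\frac{e^\varepsilon-1}{2}\,\mathbb E_{w\sim q}|P\phi_w-Q\phi_w|+2\delta.
$$
Take $\nu$ to be the law of $\phi_w$ for $w\sim q$. ∎

**Lemma 4.** Choose all function values independently and uniformly. By Hoeffding's inequality, the correlation condition fails with probability at most $2\cdot4^d\exp(-2^{d/3}/2)$.

Put $m=d^4$. A random function makes at most $m/4$ mistakes on fixed labeled points with probability at most $e^{-m/8}$. A union bound over labeled point sets and choices of $16d$ functions bounds the second failure probability by
$$
2^{(d+1)m}\,2^{16d^2}\,e^{-2dm}.
$$
Both bounds tend to zero. ∎

**The local bound in Remark 1.** Use $Q,P_c,\chi_c$ from Corollary 2. For an $\varepsilon$-private randomizer $M$, let $q$ and $p_c$ be its output laws under $Q$ and $P_c$. Then
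$$
\frac{p_c(w)}{q(w)}-1=Q\Big[\chi_c\Big(\frac{M(w|\cdot)}{q(w)}-1\Big)\Big].
$$
By Bessel's inequality, the squares sum over $c$ to at most $(e^\varepsilon-1)^2$. Also, $\mathrm{KL}(q\|p_c)\le e^\varepsilon\mathbb E_q(p_c/q-1)^2$.

By the chain rule under $Q$, the transcript of $K$ sequential clients has divergence $O(K\varepsilon^2/2^d)$ on average over $c$. Identifying $c$ requires constant average total variation, so Pinsker's inequality gives $K=\Omega(2^d/\varepsilon^2)$. ∎
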